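# Stage complexity of step-size design for directional discrete-gradient methods on quadratics: matching bounds up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Itoh–Abe update moves along one direction and never increases the objective. We determine how much faster step sizes alone can make such updates. The objective is a positive definite quadratic in dimension $n$ with condition number at most $\kappa$. The directions are prescribed, and the steps may depend on the directions and the Hessian. We prove that the worst-case number of updates needed to halve the energy norm of every error is

$$n\min\{\kappa,\sqrt{n\kappa}\},$$

up to a factor $O(\log n\sqrt{\log(n\kappa)})$. This holds, in expectation, for independent uniform coordinates and, if $n\ge6$, for independent uniform directions on the sphere. It also holds for cyclic coordinates, that is, for SOR with stage-dependent relaxation, on matrices with at most $\Delta$ nonzero entries per row, for fixed $\Delta\ge5$. In these settings, and apart from logarithms, square-root acceleration begins at $\kappa\approx n$ and costs a factor $\sqrt n$ more than acceleration by momentum. The upper bound comes from an explicit online rule that keeps an auxiliary matrix approximately Gaussian. For dense matrices in cyclic order we obtain $n\sqrt\kappa$ sweeps up to logarithms, which leaves a gap of at most $\sqrt n$ when $\kappa\ge n$.

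**Keywords:** Discrete gradient, Itoh–Abe method, Successive overrelaxation, Step-size selection, Worst-case complexity

**MSC Classification:** 65K05, 65F10, 90C60

## 1 Introduction

Our subject is the minimisation of

$$V_H(x)=\tfrac12(x-x_*)^{\mathsf T}H(x-x_*),\qquad H\in\mathcal H_{n,\kappa}.\tag{1.1}$$

Here $n\ge2$, and $\mathcal H_{n,\kappa}$ is the set of symmetric positive definite $n\times n$ matrices with $\lambda_{\max}/\lambda_{\min}\le\kappa$.

For gradient descent, Chebyshev step sizes reduce the iteration count from order $\kappa$ to order $\sqrt\kappa$. Directional updates do not commute, so the polynomial argument behind this fact is unavailable for them. Yang [1] therefore posed step-size selection as the minimisation of the norm of an ordered matrix product. That work solves the problem in two dimensions and under a rank-one endpoint condition, and reports large savings on small examples. It does not determine how long a block must be before some choice of steps contracts it substantially. We answer this question, as a function of both $n$ and $\kappa$ and up to logarithms, for three standard settings.

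### 1.1 Discrete-gradient method

Given a unit direction $d$ and a step $\tau>0$, the Itoh–Abe update [2, 3] is $x^+=x+\tau\beta d$, where $V(x^+)-V(x)=-\tau\beta^2$. The root $\beta=0$ is used only at a directionally stationary point. For (1.1), with $q=d^{\mathsf T}Hd$, this gives

$$x^+=x-\frac{1-r}{q}\,dd^{\mathsf T}H(x-x_*),\qquad r=\frac{1-\tau q/2}{1+\tau q/2}.\tag{1.2}$$

The map $\tau\mapsto r$ is a bijection from $(0,\infty)$ onto $(-1,1)$. The closed interval $r\in[-1,1]$ describes every move along $d$ that does not increase $V_H$. For coordinate directions, (1.2) is an SOR update with relaxation parameter $1-r$ [4]. We call one update a *stage*, and one pass through the coordinates in their natural order a *sweep*.

### 1.2 Related work

For consistently ordered matrices, SOR attains the square-root rate [5]. Variable parameters for two-cyclic matrices go back to Golub and Varga [6]. For general positive definite matrices, the classical bounds for cyclic, shuffled and randomised relaxation are proportional to $\kappa$ [7–11], as are the Itoh–Abe estimates of [3]. Sun and Ye [12] give lower bounds for cyclic coordinate descent with standard steps.

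Step-size schedules accelerate gradient descent beyond quadratics [13], using steps that may increase the objective. With momentum, randomised coordinate descent needs $O(n\sqrt\kappa)$ updates per constant reduction of the expected error [14, 15]. Lee and Sidford [15] prove a corresponding lower bound for linear-span methods. Our lower bounds are larger, because they use the monotonicity of (1.2).

The proofs borrow several ideas.

- Bounding a sum by the endpoints of a Gaussian-preserving walk is the method of Liu, Sah and Sawhney [16] in online discrepancy theory.
- Balancing a translation by reflections whose rate is a positive part is the mechanism of the bouncy particle sampler [17].
- Our damping estimate adapts the triangular-truncation argument of Oswald and Zhou [7, 8]; compare also [1, Proposition B.2].
- Our coordinate lower bound uses the interpretation of projections along the edges of a graph as pairwise averaging [18].

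### 1.3 Contributions and organization

Throughout, put

$$\psi=\min\{\kappa,\sqrt{n\kappa}\},\qquad \mathcal L_\varepsilon=\log n\,\sqrt{\log(n\kappa)}\,\log(2/\varepsilon),\qquad 0<\varepsilon<1 .$$

For independent isotropic directions and every $H\in\mathcal H_{n,\kappa}$, we construct steps whose expected amplification is at most $\varepsilon$ after $O(n\psi\mathcal L_\varepsilon)$ stages. One schedule serves all initial points and all right-hand sides. We then transfer the construction to cyclic coordinates.

Two lower bounds show that order $n\psi$ is necessary. The first applies to every coordinate order fixed independently of $H$, even if the steps are chosen with knowledge of the initial error. The second applies to uniform directions on the sphere for $n\ge6$. To our knowledge, both the upper and the lower bound of order $n^{3/2}\sqrt\kappa$ are new.

Section 2 fixes notation. Section 3 describes the design, Section 4 states the results, and Sections 5 and 6 discuss their scope. Appendices A–C contain the proofs.

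## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_H=\|H^{1/2}x\|$. The coordinate vectors are $\mathbf e_i$, and $t_+=\max\{t,0\}$. The letter $C$ denotes absolute constants.

For unit directions $\mathcal D=(d_1,\dots,d_s)$, set

$$q_k=d_k^{\mathsf T}Hd_k,\qquad u_k=H^{1/2}d_k/\sqrt{q_k},\qquad A_k(r)=I-(1-r)u_ku_k^{\mathsf T}.$$

In the coordinates $z=H^{1/2}(x-x_*)$, the block acts as $S(\mathbf r)=A_s(r_s)\cdots A_1(r_1)$. Each factor has norm at most one. Moreover, $A_k(1)=I$, and $A_k(-1)$ is a reflection.

We use two elementary facts, both of which also appear in [1]. Telescoping gives

$$\|S(\mathbf r)-S(\mathbf r')\|\le\sum_k|r_k-r_k'|\qquad(\mathbf r,\mathbf r'\in[-1,1]^s).\tag{2.1}$$

Since $S$ is affine in each $r_k$,

$$S(\mathbf r)\in\operatorname{conv}\{S(\boldsymbol\sigma):\boldsymbol\sigma\in\{-1,1\}^s\}\qquad(\mathbf r\in[-1,1]^s).\tag{2.2}$$

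Equip the symmetric $n\times n$ matrices with the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. Let $\gamma(Y)\propto\exp(-\|Y\|_F^2/2)$ be the standard Gaussian density on this space. It is the density of $(X+X^{\mathsf T})/2$ when $X$ has independent standard normal entries. Gordon's inequality $\mathbb E\|X\|\le2\sqrt n$ [19, Theorem II.13] gives

$$\mathbb E\|Y\|\le2\sqrt n\qquad(Y\sim\gamma).\tag{2.3}$$

## 3 Finite-block step-size design

### 3.1 The design problem

**Definition 3.1 (Optimal amplification).** Following [1], let $Q_H(\mathcal D;\boldsymbol\tau)=\|S(\mathbf r)\|$, with $\mathbf r$ given by (1.2). The optimal amplification is

$$Q^*(H,\mathcal D)=\inf_{\boldsymbol\tau\in(0,\infty)^s}Q_H(\mathcal D;\boldsymbol\tau)=\min_{\mathbf r\in[-1,1]^s}\|S(\mathbf r)\|.$$

**Definition 3.2 (Isotropic directions and online rules).** A random unit vector $d$ is *isotropic* if $\mathbb E\,dd^{\mathsf T}=I/n$. A step rule is *online* if $\tau_k$ depends only on $H$, $\kappa$, the law of the directions, $d_1,\dots,d_k$, and auxiliary randomness.

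Uniform coordinates and uniform points of the sphere are both isotropic. An online rule sees neither the iterates nor $x_*$.

### 3.2 Steering and damping

Let $d$ be isotropic, with $q$ and $u$ as above, and put $\Sigma=\mathbb E\,uu^{\mathsf T}$. Convergence is slow when $\Sigma$ has small eigenvalues. We use the odd stages to rotate the error, so that the even stages see a nearly isotropic family of directions. The even stages then remove energy through short steps.

Define

$$p=\sqrt q\,H^{-1/2}d,\qquad y=p-u,\qquad B(d)=\tfrac12(uy^{\mathsf T}+yu^{\mathsf T}).$$

Since $u^{\mathsf T}p=1$, we have $y\perp u$ and $\|y\|^2\le\|p\|^2\le\kappa$. Also $up^{\mathsf T}=H^{1/2}dd^{\mathsf T}H^{-1/2}$ has mean $I/n$. With $R=I-2uu^{\mathsf T}$, it follows that

$$RB(d)R=-B(d),\qquad\|B(d)\|_F^2\le\frac\kappa2,\qquad\bar B:=\mathbb E\,B(d)=\frac In-\Sigma.\tag{3.1}$$

Thus the deviation from isotropy is an average of matrices, each of which changes sign under an available reflection. The algorithm exploits this identity. Its parameters are

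$$\Lambda=\lceil\log_2n\rceil+2,\qquad\ell=\log(2^{13}n^2\kappa),\qquad\alpha=(\kappa\ell)^{-1/2},$$

$$N=\big\lceil\max\{2^{10}n^2,\ 64n^{3/2}/\alpha\}\big\rceil,\qquad\rho=\frac1{24\Lambda N}.$$

**Algorithm 1 (Online design of a block with $2N$ stages)**

Draw $Y_0\sim\gamma$. For $k=1,\dots,N$, using fresh randomness at each draw:

1. Receive $d_{2k-1}$. Set $\sigma_k=-1$ with probability $\min\{1,\alpha\langle B(d_{2k-1}),Y_{k-1}\rangle_+\}$, and $\sigma_k=1$ otherwise.
2. Output the step $\tau_{2k-1}$ for which $r_{2k-1}=(1-\rho)\sigma_k$.
3. Draw $\theta_k$ from the exponential law of mean one. With $O_k=A_{2k-1}(\sigma_k)$, set
$$Y_k=O_kY_{k-1}O_k+\alpha\theta_k\bar B.$$
4. Receive $d_{2k}$. Put $t_k=2n\theta_k/(3\Lambda N)$ and output $\tau_{2k}=t_k/q_{2k}$.

All steps are almost surely finite and positive. Let $W_k=O_k\cdots O_1$, which is orthogonal. Conjugating the recursion in step 3 by $W_k$ and summing gives

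$$\alpha\sum_{k=1}^N\theta_k\,W_k^{\mathsf T}\Big(\frac In-\Sigma\Big)W_k=W_N^{\mathsf T}Y_NW_N-Y_0.\tag{3.2}$$

The reflection probabilities are chosen so that $Y_N$ is again nearly Gaussian. The right-hand side then has norm $O(\sqrt n)$, although the left-hand side has $N$ terms.

## 4 Main results

### 4.1 Upper bounds

**Theorem 4.1 (Random directions).** *Let $H\in\mathcal H_{n,\kappa}$, and let $d_1,d_2,\dots$ be independent copies of an isotropic unit vector. There is an online rule with finite positive steps such that, for every $\varepsilon\in(0,1)$,*

$$\mathbb E\,Q_H(d_1,\dots,d_s;\boldsymbol\tau)\le\varepsilon\qquad\text{whenever }s\ge Cn\psi\mathcal L_\varepsilon.$$

*For $\kappa>n$, the rule consists of independent repetitions of Algorithm 1. For $\kappa\le n$, it is exact line search.*

The proof is in Appendix A. The case $\kappa\le n$ is the classical estimate of [10, 11].

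**Theorem 4.2 (Cyclic coordinates).** *Let $H\in\mathcal H_{n,\kappa}$, and let $\mathcal D$ consist of $L$ sweeps. Then $Q^*(H,\mathcal D)\le\varepsilon$ in each of the following cases:*

*(a) $H$ has at most $\Delta$ nonzero entries per row and $L\ge C\Delta\psi\mathcal L_\varepsilon$;*

*(b) $L\ge Cn\sqrt\kappa\,\mathcal L_\varepsilon$.*

Neither part assumes a consistent ordering. Both are proved in Appendix B.

### 4.2 Lower bounds

**Theorem 4.3 (Any prescribed coordinate order).** *Let $\mathcal D$ be a sequence of $s\le n\psi/2000$ coordinate vectors, either deterministic or random with an arbitrary given law. There are a nonrandom $H\in\mathcal H_{n,\kappa}$ with at most five nonzero entries per row and a nonrandom $x^0\ne x_*$ such that the final iterate $x^s$ satisfies*

$$\mathbb E\,\inf_{\boldsymbol\tau}\frac{\|x^s-x_*\|_H}{\|x^0-x_*\|_H}\ge\frac35 .$$

*In particular, $\mathbb E\,Q^*(H,\mathcal D)\ge3/5$.*

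The infimum is taken after $H$, $x^0$ and the whole order are known. The theorem therefore covers every method that follows the given order and never increases the objective.

**Theorem 4.4 (Uniform directions on the sphere).** *Let $n\ge6$. There is $H\in\mathcal H_{n,\kappa}$ such that, for $s$ independent uniform directions on $\mathbb S^{n-1}$,*

$$\mathbb E\,Q^*(H,\mathcal D)\ge1-\frac{24s}{n\psi}.$$

Both lower bounds are proved in Appendix C.

### 4.3 The stage complexity

Fix a direction process and a class of Hessians. Let $s^*$ be the least $s$ such that $\mathbb E\,Q^*(H,(d_1,\dots,d_s))\le1/2$ for every $H$ in the class. Theorems 4.1–4.4 immediately give the main result.

**Corollary 4.5 (Matching bounds).** *For all $\kappa\ge1$,*

$$\frac{n\min\{\kappa,\sqrt{n\kappa}\}}{2000}\le s^*\le C_0\,n\min\{\kappa,\sqrt{n\kappa}\}\,\log n\,\sqrt{\log(n\kappa)}$$

*in each of the following settings.*

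| Directions | Hessians | $C_0$ |
|---|---|---|
| Independent uniform coordinates | $\mathcal H_{n,\kappa}$, $n\ge2$ | $C$ |
| Independent and uniform on the sphere | $\mathcal H_{n,\kappa}$, $n\ge6$ | $C$ |
| Cyclic coordinates | $H\in\mathcal H_{n,\kappa}$, $n\ge2$, with at most $\Delta$ nonzero entries per row, $\Delta\ge5$ | $C\Delta$ |

## 5 Discussion

### 5.1 Dimension, momentum and the parameter range

In these settings, step-size design gains at most logarithmic factors in the worst case when $\kappa\le n$. When $\kappa\ge n$, it improves the classical count $n\kappa$ by a factor $\sqrt{\kappa/n}$ and remains a factor $\sqrt n$ behind momentum, both up to logarithms. For the two random processes, seeing all directions in advance gains at most a logarithmic factor over the online rule in the worst case.

The independent-stage design in [1] restricts the parameters to $|r_k|\le\eta<1$. Our lower bounds apply to every such box. Our accelerated schedules need $\eta$ close to one, and this cannot be avoided: Remark C.1 shows that a fixed box requires order $(1-\eta^2)n\kappa$ coordinate updates.

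### 5.2 Cost and nonlinear objectives

Once $H^{\pm1/2}$ and $\Sigma$ are available, Algorithm 1 uses $O(n^2)$ operations per stage and no search. This is far more than the cost of a coordinate update. We offer the algorithm as a determination of what step sizes can achieve, and do not claim that it is a competitive linear solver.

Suppose that $V$ is $C^2$ near a minimiser with Hessian $H\succ0$. By [1, Theorem 4.7], the derivative of the local nonlinear block map at the minimiser is the quadratic block matrix. Any of our blocks with $Q_H<1/2$ therefore halves the $H$-norm error in some neighbourhood of the minimiser. We give no estimate of its size.

## 6 Conclusions and perspectives

For random coordinates, uniform directions with $n\ge6$, and cyclic coordinates on sparse matrices, optimal finite-block design has stage complexity $n\min\{\kappa,\sqrt{n\kappa}\}$ at fixed accuracy, up to logarithms.

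Three questions are left open here. For dense matrices in cyclic order and $\kappa\ge n$, our bounds on the number of sweeps are $\sqrt{n\kappa}$ from below and $n\sqrt\kappa$ from above. Our lower bounds do not cover orders adapted to $H$ or arbitrary prescribed directions. Finally, we have not determined the exact logarithmic factors or the optimal dependence on $\varepsilon$.

## Appendix A Random directions

### A.1 Approximate Gaussian invariance

We use two operations on densities of symmetric matrices. Both extend linearly to signed densities and do not increase the $L^1$ norm.

First, let $R$ be a reflection, and replace $Y$ by $RYR$ with probability $\pi(Y)$. Conjugation by $R$ is an isometric involution, so a density $f$ becomes

$$f(Y)-(\pi f)(Y)+(\pi f)(RYR).\tag{A1}$$

Second, replace $Y$ by $Y+\theta M$, where $M$ is fixed and $\theta$ is an independent exponential variable of mean one. This operation maps $\gamma(Y)(1-\langle M,Y\rangle)$ exactly to $\gamma(Y)$:

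$$\int_0^\infty e^{-\theta}\gamma(Y-\theta M)\big(1-\langle M,Y-\theta M\rangle\big)\,d\theta=\gamma(Y).\tag{A2}$$

Indeed, the integrand equals $-\frac{d}{d\theta}\big[e^{-\theta}\gamma(Y-\theta M)\big]$.

**Lemma A.1 (Law of the auxiliary matrix).** *In Algorithm 1, the density of $Y_N$ is within $1/4$ of $\gamma$ in $L^1$.*

*Proof.* Apply one iteration to the density $\gamma$. Fix the direction $d$ and write $Z=\alpha\langle B(d),Y\rangle$. By (3.1), conjugation by $R$ changes the sign of $Z$, and it preserves $\gamma$. Hence (A1) produces $\gamma\cdot(1-\widehat Z)$, where $\widehat Z$ is $Z$ clipped to $[-1,1]$.

Under $\gamma$, the variable $Z$ is centred normal with variance at most $\alpha^2\kappa/2=1/(2\ell)$. Therefore

$$\int|Z-\widehat Z|\,\gamma\le\int_1^\infty2e^{-\ell t^2}\,dt\le\frac{e^{-\ell}}{\ell}.$$

After averaging over $d$, the density is within $e^{-\ell}/\ell$ of $\gamma(Y)(1-\langle\alpha\bar B,Y\rangle)$. By (A2), the translation in step 3 brings it within $e^{-\ell}/\ell$ of $\gamma$.

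These errors at most add over the iterations. Since $N\le2^{11}n^2\sqrt{\kappa\ell}$ and $e^{\ell}=2^{13}n^2\kappa$, their sum is at most $1/4$. □

**Lemma A.2 (Steering).** *Put $w_k=W_k^{\mathsf T}u_{2k}$. With probability at least $1/2$,*

$$\frac1{3\Lambda}I\preceq\sum_kt_kw_kw_k^{\mathsf T}\preceq\frac1\Lambda I.\tag{A3}$$

*Proof.* Let $\Gamma=\sum_k\theta_kw_kw_k^{\mathsf T}$. By the definition of $t_k$, it suffices to show that $\|\Gamma-(N/n)I\|\le N/(2n)$ with probability at least $1/2$. Set

$$\Theta=\sum_k\theta_k,\qquad E=\sum_k\theta_k\big(w_kw_k^{\mathsf T}-W_k^{\mathsf T}\Sigma W_k\big).$$

Identity (3.2) gives

$$\Big\|\Gamma-\frac NnI\Big\|\le\|E\|_F+\frac{|\Theta-N|}n+\frac{\|Y_0\|+\|Y_N\|}\alpha.\tag{A4}$$

The even-indexed directions are independent of the family $(W_k,\theta_k)_k$. Conditionally on this family, the summands of $E$ are independent and centred. Thus $\mathbb E\|E\|_F^2\le\sum_k\mathbb E\theta_k^2=2N$. Also $\mathbb E|\Theta-N|\le\sqrt N$.

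By Lemma A.1, on an enlarged probability space there is $\widetilde Y\sim\gamma$ with $\mathbb P(Y_N\ne\widetilde Y)\le1/4$. Replace $Y_N$ by $\widetilde Y$ on the right of (A4). By (2.3) and the choice of $N$, the resulting expression has mean at most

$$2\sqrt N+\frac{4\sqrt n}\alpha\le\frac N{16n}+\frac N{16n}.$$

By Markov's inequality, it exceeds $N/(2n)$ with probability at most $1/4$. The two exceptional events have total probability at most $1/2$. □

### A.2 Damping

**Lemma A.3 (Contraction from a balanced family).** *Let finitely many unit vectors $w_k\in\mathbb R^n$ and numbers $t_k>0$ satisfy (A3). Then the ordered product of the matrices*

$$I-\frac{t_k}{1+t_k/2}\,w_kw_k^{\mathsf T}$$

*has norm at most $1-1/(12\Lambda)$.*

*Proof.* Put $a_k=\sqrt{t_k}\,w_k$, and let $K$ be their Gram matrix. Then $\|K\|\le1/\Lambda$, $t_k\le1/\Lambda$ and $\sum_kt_k\le n/\Lambda$. Let $T$ consist of the strictly lower triangular part of $K$ and half its diagonal.

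*Step 1: $\|T\|\le1$.* Give the index $k$ the label

$$g(k)=\lfloor\Lambda(t_1+\dots+t_{k-1})\rfloor\in\{0,\dots,n-1\}.$$

The labels are nondecreasing, and the $t_k$ with a common label sum to at most $2/\Lambda$. Since $|K_{kj}|\le\sqrt{t_kt_j}$, each diagonal block of $T$ with a common label has Frobenius norm at most $2/\Lambda$. Together these blocks form a matrix of spectral norm at most $2/\Lambda$.

Classify the remaining entries by the most significant binary digit in which their row and column labels differ. For a fixed digit, they form full rectangular submatrices of $K$, one for each value of the higher digits. These submatrices share no rows or columns, so together they have norm at most $\|K\|$. There are $\lceil\log_2n\rceil$ digits, and therefore $\|T\|\le(2+\lceil\log_2n\rceil)/\Lambda=1$.

*Step 2: dissipation.* Let $z_k$ be the image of a unit vector $z_0$ under the first $k$ factors, and put $c_k=a_k^{\mathsf T}z_{k-1}/(1+t_k/2)$. Then

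$$z_k=z_{k-1}-c_ka_k,\qquad\|z_{k-1}\|^2-\|z_k\|^2=2c_k^2,\qquad a_k^{\mathsf T}z_0=((I+T)c)_k.$$

By (A3) and Step 1,

$$\frac1{3\Lambda}\le\sum_k(a_k^{\mathsf T}z_0)^2\le4\|c\|^2.$$

The final squared norm is thus $1-2\|c\|^2\le1-1/(6\Lambda)$. Taking square roots proves the lemma. □

### A.3 Proof of Theorem 4.1

Suppose that $\kappa>n$. In one block of Algorithm 1, first replace each $r_{2k-1}$ by $\sigma_k$. Since

$$A_{2k}(r_{2k})\,W_k=W_k\Big(I-\frac{t_k}{1+t_k/2}\,w_kw_k^{\mathsf T}\Big),$$

induction shows that the block matrix is $W_N$ times the product in Lemma A.3. By Lemma A.2, its norm is at most $1-1/(12\Lambda)$ with probability at least $1/2$.

By (2.1), restoring the actual parameters changes the norm by at most $N\rho=1/(24\Lambda)$. The norm never exceeds one, so its mean is at most $1-1/(48\Lambda)$.

Successive blocks are independent, and an incomplete final block is nonexpansive. Hence $\mathbb E\,Q_H\le\varepsilon$ for

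$$s\ge2N\lceil48\Lambda\log(1/\varepsilon)\rceil.$$

As $\kappa>n$, we have $N\le Cn^{3/2}\sqrt{\kappa\log(n\kappa)}$. This gives the stated bound.

Now suppose that $\kappa\le n$, and take $r_k=0$. Isotropy gives $\Sigma\succeq H/(n\lambda_{\max})\succeq I/(n\kappa)$. The partial products $S_k$ therefore satisfy

$$\mathbb E\|S_k\|_F^2=\mathbb E\operatorname{tr}\big(S_{k-1}^{\mathsf T}(I-\Sigma)S_{k-1}\big)\le\Big(1-\frac1{n\kappa}\Big)\mathbb E\|S_{k-1}\|_F^2.$$

Thus $\mathbb E\,Q_H\le\sqrt n\,e^{-s/(2n\kappa)}$, and $s\ge n\kappa\log(n/\varepsilon^2)$ suffices. □

## Appendix B Cyclic coordinates

Appending stages cannot increase $Q^*$. It therefore suffices to find one sweep count of the stated order.

### B.1 Proof of Theorem 4.2(a)

Apply Theorem 4.1 with accuracy $\varepsilon/2$ to independent uniform coordinates $i_1,\dots,i_s$, where $s=O(n\psi\mathcal L_\varepsilon)$. The resulting product has norm at most $\varepsilon$ with probability at least $1/2$.

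Call an increasing sequence of stages a *chain* if $H_{i_ji_k}\ne0$ for every two consecutive members $j,k$. Put $L=\lceil6\Delta s/n+\log_2(4n)\rceil$. A chain with $L$ members exists with probability at most

$$\binom sL\Big(\frac\Delta n\Big)^{L-1}\le n\Big(\frac{es\Delta}{nL}\Big)^L\le n2^{-L}\le\frac14.$$

Fix an outcome with norm at most $\varepsilon$ and no such chain.

Define the *level* of a stage as the length of the longest chain ending there. If $j<k$ and $H_{i_ji_k}\ne0$, then $j$ has the smaller level. In particular, stages of equal level use distinct coordinates.

Sort the stages by level, and within each level by coordinate. This reverses only pairs with $H_{i_ji_k}=0$. For such pairs $u_j\perp u_k$, so their factors commute and the product is unchanged. Complete each level to a sweep by inserting stages with $r=1$. This uses at most $L$ sweeps. □

### B.2 Proof of Theorem 4.2(b)

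We alternate steering sweeps and damping sweeps. Here $u_1,\dots,u_n$ correspond to $\mathbf e_1,\dots,\mathbf e_n$. Put

$$G=\sum_iu_iu_i^{\mathsf T},\quad\alpha'=(128n\kappa\ell)^{-1/2},\quad N'=\lceil64\sqrt n/\alpha'\rceil,\quad M_j=\alpha'\sum_{i\le j}B(\mathbf e_i).$$

Then $M_0=0$ and $M_n=\alpha'(I-G)$. The matrix $M_j/\alpha'$ is the symmetric part of

$$H^{1/2}\Big(\sum_{i\le j}\mathbf e_i\mathbf e_i^{\mathsf T}\Big)H^{-1/2}-\sum_{i\le j}u_iu_i^{\mathsf T}.$$

Each of the two terms has Frobenius norm at most $\sqrt{n\kappa}$. For the second, this follows from $G\preceq\kappa I$ and $\operatorname{tr}G=n$. Hence $\|M_j\|_F^2\le1/(32\ell)$. By (3.1), the same bound holds for $\alpha'B(\mathbf e_j)$.

Start from $Y_0\sim\gamma$. At stage $j$ of a steering sweep, let $Y$ be the current auxiliary matrix and put $Z_j=\alpha'\langle B(\mathbf e_j),Y\rangle$. If $|Z_j|\le1/2$ and $|\langle M_{j-1},Y\rangle|\le1/2$, take $r=-1$ with probability

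$$\frac{(Z_j)_+}{1-\langle M_{j-1},Y\rangle}.$$

In all other cases take $r=1$. Conjugate $Y$ by the chosen factor.

The set on which one of the two inequalities fails has $\gamma$-measure at most $4e^{-4\ell}$. By (A1), the stage maps $\gamma\cdot(1-\langle M_{j-1},\cdot\rangle)$ to $\gamma\cdot(1-\langle M_j,\cdot\rangle)$, with an $L^1$ error at most twice the integral of $|Z_j|\gamma$ over this set. By the Cauchy–Schwarz inequality, that error is at most $e^{-2\ell}$.

After the $k$th steering sweep, add $\theta_kM_n$ to $Y$, with $\theta_k$ exponential as before. By (A2), the density after $N'$ rounds is within $nN'e^{-2\ell}\le1/4$ of $\gamma$. Here we used $N'\le2^{10}n\sqrt{\kappa\ell}$.

Let $W_k$ be the product of the first $k$ steering sweeps. Telescoping as in (3.2) gives

$$\Big\|\sum_k\theta_kW_k^{\mathsf T}GW_k-N'I\Big\|\le\Big|\sum_k\theta_k-N'\Big|+\frac{\|Y_0\|+\|Y_{N'}\|}{\alpha'}.$$

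Since $\sqrt{N'}+4\sqrt n/\alpha'\le N'/8$, the coupling argument of Lemma A.2 bounds this by $N'/2$ with probability at least $1/2$. Fix such an outcome.

In the $k$th damping sweep, use $\tau_iq_i=2\theta_k/(3\Lambda N')$ for every coordinate $i$. With these weights, the vectors $W_k^{\mathsf T}u_i$ satisfy (A3). As in Section A.3, the $2N'$ sweeps have norm at most $1-1/(12\Lambda)$. Repeating them $\lceil12\Lambda\log(1/\varepsilon)\rceil$ times proves the claim. □

## Appendix C Lower bounds

### C.1 Proof of Theorem 4.3

Take $x_*=0$. Relabel the coordinates so that the number $\nu$ of occurrences of $\mathbf e_1$ satisfies $\mathbb E\nu\le s/n\le\psi/2000$.

If $\kappa<48$, take $H=I$ and $x^0=\mathbf e_1$. This point does not move when $\nu=0$, an event of probability at least $1-48/2000$. From now on assume $\kappa\ge48$, and set

$$\delta^2=24/\kappa,\qquad m=\min\{n,\lfloor\kappa/24\rfloor\}.$$

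Then $m\ge2$, $m\delta^2\le1$ and $m\kappa\ge\psi^2/49$.

*Step 1: the matrix.* Arrange $1,\dots,m$ as a binary tree in which $v\ge2$ has parent $\lfloor v/2\rfloor$. Let $\mathbf 1\in\mathbb R^m$ be the all-ones vector and $a=\mathbf 1/\sqrt m$. Let $F$ have columns

$$f_1=\mathbf e_1-\frac{\mathbf 1}m+\delta a,\qquad f_v=\mathbf e_v-\mathbf e_{\lfloor v/2\rfloor}\quad(2\le v\le m).$$

Define $H=F^{\mathsf T}F\oplus I_{n-m}$.

The diagonal entries of $F^{\mathsf T}F$ are at most two. Its off-diagonal entries are $-1$ for a parent and child, $+1$ for siblings, and zero otherwise. Hence $H$ has at most five nonzero entries per row, and $\lambda_{\max}(H)\le6$.

For $x\in\mathbb R^m$, put $g=x_1\mathbf e_1+\sum_{v\ge2}x_vf_v$. Then $x_v$ is the sum of the entries of $g$ over the subtree rooted at $v$. The subtrees rooted at depth $j\ge0$ are disjoint and have at most $2m/2^j$ vertices each. The Cauchy–Schwarz inequality, summed over $j$, gives $\|x\|^2\le4m\|g\|^2$.

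Let $P=I-aa^{\mathsf T}$. Since $\mathbf 1^{\mathsf T}g=x_1$ and $Fx=Pg+\delta x_1a$,

$$\|x\|^2\le4m\|Pg\|^2+4x_1^2\le\frac4{\delta^2}\|Fx\|^2.$$

Thus $\lambda_{\min}(H)\ge6/\kappa$, and $H\in\mathcal H_{n,\kappa}$.

*Step 2: a short stretch of reflections.* Let $x^0$ be $F^{-1}a$, extended by zeros, so that $\|x^0\|_H=1$. Stages with coordinates beyond $m$ have no effect. In the coordinates $z=Fx$, the trajectory starts at $a$, and coordinate $v$ acts by $I-(1-r)f_vf_v^{\mathsf T}/\|f_v\|^2$.

Suppose first that all parameters are $\pm1$, so that $\|z\|=1$ throughout. A reflection along $f_v$ with $v\ge2$ exchanges two entries of $z$ and preserves $a^{\mathsf T}z$. A reflection along $f_1$ subtracts some multiple $tf_1$. It changes $a^{\mathsf T}z$ by $-\delta t$ and $Pz$ by $-tP\mathbf e_1$.

Consider consecutive stages containing $K$ reflections along $f_1$, where $1\le K\le m/2$. Let their multiples be $t_1,\dots,t_K$, with sum $X$. Permutations commute with $P$. Hence there are a permutation matrix $\Pi$ and vertices $v_j$ such that

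$$Pz_{\rm end}=\Pi Pz_{\rm start}-Ph,\qquad h=\sum_{j=1}^Kt_j\mathbf e_{v_j}.$$

The vector $h$ has at most $K$ nonzero entries, and their sum is $X$. Therefore

$$4\ge\|Ph\|^2=\|h\|^2-\frac{X^2}m\ge\frac{X^2}K-\frac{X^2}m\ge\frac{X^2}{2K}.$$

Over this stretch, $a^{\mathsf T}z$ changes by at most $\delta\sqrt{8K}$.

*Step 3: the whole block.* Put $K_0=\lfloor m/2\rfloor\ge m/3$. Divide the block into at most $\nu/K_0$ stretches containing exactly $K_0$ reflections along $f_1$, followed by one containing fewer. Step 2 yields

$$1-a^{\mathsf T}z_s\le\delta\Big(\nu\sqrt{24/m}+\sqrt{8\nu}\Big)\le\frac{168\,\nu}\psi+\sqrt{\frac{192\,\nu}\psi}.$$

By (2.2), this inequality extends to all $\mathbf r\in[-1,1]^s$. By Jensen's inequality, its right-hand side has mean at most $0.084+\sqrt{0.096}<2/5$. Since $\|x^s\|_H=\|z_s\|\ge a^{\mathsf T}z_s$, the theorem follows. □

**Remark C.1 (A fixed parameter box).** Let $\kappa\ge48$ and $|r_k|\le\eta<1$ in this example, and write $u_k$ for the normalised column used at stage $k$. That stage lowers $\|z\|^2$ by $(1-r_k^2)(u_k^{\mathsf T}z_{k-1})^2$. Hence $\sum_k(u_k^{\mathsf T}z_{k-1})^2\le1/(1-\eta^2)$. As $\|f_1\|^2\ge1/2$, the Cauchy–Schwarz inequality gives

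$$1-a^{\mathsf T}z_s\le\delta\sqrt{8\nu/(1-\eta^2)}.$$

Halving the error thus requires $\nu\ge(1-\eta^2)\kappa/768$.

### C.2 Proof of Theorem 4.4

Put $m'=\lfloor n/2\rfloor-1$ and $m=n-m'$. Then $m'\ge n/4$, $m\ge n/2$ and $m-2\ge m'$. Take $H=I_m\oplus\kappa^{-1}I_{m'}$, and let $P$ now denote the projection onto the last $m'$ coordinates.

Represent $d_k$ as a normalised standard Gaussian vector with blocks $g_k$ and $g_k'$. Then

$$u_k=\frac{\xi_k+b_k\zeta_k}{\sqrt{1+b_k^2}},\qquad b_k=\frac{\|g_k'\|}{\sqrt\kappa\,\|g_k\|}.$$

Here $\xi_k$ and $\zeta_k$ are uniform unit vectors in $\ker P$ and $\operatorname{ran}P$, respectively. All the $\xi_k$, $\zeta_k$ and $b_k$ are independent. The sum $D=\sum_kb_k^2$ satisfies

$$\mathbb ED=\frac{sm'}{\kappa(m-2)}\le\frac s\kappa.$$

Fix $\boldsymbol\sigma\in\{-1,1\}^s$, with partial products $S_k$. A stage with $\sigma_k=-1$ lowers $\operatorname{tr}(PS_{k-1})$ by

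$$2u_k^{\mathsf T}S_{k-1}Pu_k=\frac{2b_k\,\xi_k^{\mathsf T}S_{k-1}\zeta_k+2b_k^2\,\zeta_k^{\mathsf T}S_{k-1}\zeta_k}{1+b_k^2}.$$

Consequently,

$$\operatorname{tr}(PS(\boldsymbol\sigma))\ge m'-2D-2X_{\boldsymbol\sigma},\qquad X_{\boldsymbol\sigma}=\sum_{k:\,\sigma_k=-1}\frac{b_k\,\xi_k^{\mathsf T}S_{k-1}\zeta_k}{1+b_k^2}.\tag{C1}$$

A uniform unit vector $\xi\in\mathbb R^m$ satisfies $\mathbb E\,e^{\xi^{\mathsf T}v}\le e^{\|v\|^2/(2m)}$. Indeed, the odd moments of one coordinate vanish, and its $2j$th moment is

$$\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)}\le\frac{(2j-1)!!}{m^j}.$$

Condition on all $b_k$ and $\zeta_k$. The matrix $S_{k-1}$ is orthogonal and independent of $\xi_k$. Integrating out $\xi_s,\dots,\xi_1$ in turn gives

$$\mathbb E[e^{\lambda X_{\boldsymbol\sigma}}\mid b,\zeta]\le e^{\lambda^2D/(2m)}.$$

Summing over the $2^s$ sign vectors and applying Jensen's inequality, we obtain

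$$\mathbb E\big[\max_{\boldsymbol\sigma}X_{\boldsymbol\sigma}\mid b,\zeta\big]\le\inf_{\lambda>0}\Big(\frac{s\log2}\lambda+\frac{\lambda D}{2m}\Big)\le2\sqrt{\frac{sD}n}.$$

Hence $\mathbb E\max_{\boldsymbol\sigma}X_{\boldsymbol\sigma}\le2s/\sqrt{n\kappa}$.

Finally, $\operatorname{tr}(PS)\le m'\|S\|$ for every matrix $S$. Combining this with (2.2) and (C1) gives

$$\mathbb E\,Q^*(H,\mathcal D)\ge1-\frac8n\Big(\frac s\kappa+\frac{2s}{\sqrt{n\kappa}}\Big)\ge1-\frac{24s}{n\psi}.\qquad\square$$
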